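\documentclass[]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Draw}{\mathrm{Draw}}

\title{Micro-Clustering in Any Background:\\ Finding Small Clusters at the Log-Density Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding small sparse clusters hidden in a graph of which nothing is assumed except sparsity.
Suppose that a random graph with about $s$ vertices and average degree $D$ is planted at a random place in an \emph{arbitrary} $n$-vertex graph of maximum degree $\Delta\ge D$, where $s,\Delta\le\sqrt n$.
We prove that a list containing exactly this cluster can be computed whenever $D\ge \Delta^{\log s/\log n}\,\mathrm{polylog}\,n$.
Up to the logarithmic factor, this is the conjectured limit of efficient algorithms even when the rest of the graph is random.
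Our algorithm is a form of data polishing.
It takes $\tO(n^2/s)$ time however close the cluster is to this bound, and the length of its list is essentially optimal.
The result extends to many overlapping clusters of different sizes, to backgrounds with hubs, and to the stochastic block model with at least $\sqrt n$ groups.
\end{abstract}

\section{Introduction}

Micro-clustering asks for all the small, possibly overlapping groups of related elements in a large data set.
Uno et al.~\cite{uno} approached it by \emph{data polishing}, which repeatedly joins vertices having many common neighbors and separates the others.
In their experiments this recovered thousands of planted clusters from heavy noise.
Their theorems show that sufficiently dense subgraphs become denser.
They do not say how faint a cluster may be, or when it will be separated from the rest of the graph.

For random noise the first question has a conjectured answer.
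The \emph{log-density} of a graph is the logarithm of its average degree divided by the logarithm of its number of vertices.
A cluster of at most $\sqrt n$ vertices is believed to be efficiently recoverable just when its log-density exceeds that of the whole graph~\cite{bccfv,cmsw,cgv1}.
Such a cluster can be very faint.
If the graph has degree $n^{1/2}$ and the cluster has $n^{1/4}$ vertices, then each member has only about $n^{1/8}$ neighbors inside the cluster.

The known recovery algorithms at this threshold count small subgraphs that are rare in random noise.
However, the data for which micro-clustering was introduced are far from random.
They contain cliques, hubs, geometric structure and other clusters, so that no small subgraph need be rare.

In this paper we show that the same threshold can be reached in \emph{every} sparse background.
The background may be designed by an adversary who knows the algorithm, as long as the cluster is planted at random afterwards.
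We list the cluster exactly, in subquadratic time (Theorem~\ref{main}).
In the terms of~\cite{uno}, this gives coverage down to the conjectured computational limit, together with essentially optimal quantity.

The algorithm polishes the neighborhood of one seed vertex at a time.
While the neighborhood is small, we enlarge it through common neighbors.
While it is large, we demand one more common neighbor, after discarding those neighbors of the seed that support too many candidates.
Discarding forces an arbitrary background to obey the upper bounds of a random one.
It does little harm to the cluster, because the members of the cluster sit at random places of the background.

The paper is organized in the following way.
Section 2 defines the model.
Section 3 states the main theorem and analyzes the polishing.
Section 4 extracts the cluster from a polished neighborhood and completes the proof.
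Section 5 treats many clusters and hubs.
Sections 6 and 7 give a discussion and a conclusion.

\subsection{Related Works}

The theory closest to data polishing concerns the number of maximal cliques.
Fox et al.~\cite{fox} bounded it by $3^{(k-1)/3}n^2$ in a class that contains all $k$-intersection polished graphs.
G\"osgens and Dreveton~\cite{gd} analyzed a common neighbor rule in a random planted partition.
The algorithms of~\cite{agss,bs} find overlapping communities that are dense or rich in triangles, whereas our clusters may have almost no triangles.

Log-density was introduced by Bhaskara et al.~\cite{bccfv}.
They distinguish a random graph from one containing a subgraph whose log-density is larger by $\eta$, in $n^{O(1/\eta)}$ time.
In an arbitrary graph they find some dense subgraph, which need not be related to a planted one.
Our two operations correspond to the backbone and hair steps of their caterpillars.
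They guess a new cluster vertex for every hair.
We use a pruned sample of the neighbors of one seed instead.

For the stochastic block model with at least $\sqrt n$ groups, the threshold was proposed by Chin, Mossel, Sohn and Wein~\cite{cmsw}.
Carpentier, Giraud and Verzelen~\cite{cgv1,cgv2} proved that low-degree polynomials fail a polylogarithmic factor below it.
For noise density $n^{-\alpha}$ with $\alpha$ rational, they reach it by counting a motif that is attached many times to two fixed roots.
For irrational $\alpha$ they need quasi-polynomial time or lose a factor $n^{\eta}$.
These algorithms rely on independent noise.
Planting at random in an arbitrary graph is a model due to Feige, in which Agrimonti, Bressan and d'Orsi~\cite{abd} studied cliques of linear size.

We also borrow some standard techniques.
Our random layers are a form of color coding~\cite{ayz}.
The last stage uses random walks as in local clustering~\cite{st}, and compares the walks from two vertices as in~\cite{cps}.

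\section{Preliminary}

The input graph $G$ has vertex set $V=\{1,\ldots,n\}$ and is given by adjacency lists.
We write $N(v)$ for the set of neighbors of $v$ in $G$.
We assume that $n$ is large, and $\tO$ hides a fixed power of $\log n$.
An event holds \emph{with high probability} (whp) if it fails with probability $n^{-\omega(1)}$, uniformly in all other parameters.

A \emph{planted instance} is generated as follows.
First a \emph{background} $B$ is fixed, which is any graph on $V$ of maximum degree at most $\Delta$.
Each vertex then joins the \emph{cluster} $C$ independently with probability $s/n$.
Each pair in $C$ becomes an edge of a graph $H$ independently with probability $p$.
The input is $G=B\cup H$.

All our proofs allow two relaxations, which are needed only in Section 5.
First, the probability of joining $C$ may depend on the vertex, provided that it is at most $s/n$ and $\Ex|C|\ge0.99s$.
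Second, some edges of $B$ may be declared \emph{fragile} in advance.
A fragile edge is not inherited by $G$ if it has an end in $C$.

We put
\[
 \ell=\ln n,\qquad \lambda=\ell^6,\qquad q=\Delta/n,\qquad \sigma=\log s/\log n,
\]
and work under the condition
\begin{equation}\label{cond}
 s\le\sqrt n,\qquad 1\le sp\le\Delta\le\sqrt n,\qquad sp\ge\lambda^{12}\Delta^{\sigma}.
\end{equation}
Without the factor $\lambda^{12}$, the last inequality says that $\log(sp)/\log s\ge\log\Delta/\log n$.
Since $s=n^\sigma$, it is equivalent to $p\ge\lambda^{12}q^\sigma$.
Note that $\sigma\le1/2$ and $s,\Delta\ge\lambda^{12}$.

The algorithm works with disjoint random sets called \emph{layers}.
Let $U$ be the set of vertices not yet put in a layer.
The instruction $\Draw(\rho)$ forms a new layer by taking each vertex of $U$ independently with probability $\rho$.
We draw $O(\ell^4)$ layers in total.
Their densities are fixed in advance and are at most $4\lambda^{-4}$.
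Hence $|U|\ge0.99n$ throughout whp, and we assume this below.

The \emph{history} consists of the layers drawn so far, their intersections with $C$, the edges of $H$ among their vertices, and the coins used so far.
Given the history, the vertices of $U$ independently join the next layer, join $C$, and receive their $H$-edges to the earlier layers.
Any $0.9n$ vertices of $U$ include at least $0.8s$ vertices of $C$ in expectation.

We use the Markov and Chernoff inequalities.
In particular, a sum of independent variables in $[0,b]$ with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/(8b)}$.
We also use the matrix Chernoff inequality~\cite{tropp} in the following form.
Let $Y$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $2$, with $\Ex Y=\mu I$.
Then all eigenvalues of $Y$ lie in $[0.9\mu,1.1\mu]$, except with probability $2re^{-\Omega(\mu)}$.

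\section{Data Polishing in an Arbitrary Background}

The background may itself contain many subgraphs that look like $H$, so the output has to be a list.
Our main result is the following.

\begin{theorem}\label{main}
There is a randomized algorithm that receives $G$, $\Delta$ and estimates $\tilde s\in[s/2,s]$ and $\tilde p\in[p/2,p]$, and has the following property.
For every background and all parameters satisfying (\ref{cond}), whp it stops in $\tO(n^2/s)$ time and outputs $\tO(n\Delta/(s^2p))$ vertex sets, one of which is exactly $C$.
\end{theorem}

We describe the polished neighborhood of a seed $u$ implicitly.
A \emph{rule} $\pi$ is a nonempty list of \emph{clauses} $(A_1,\varepsilon_1),\ldots,(A_k,\varepsilon_k)$, where the $A_i$ are subsets of distinct layers and $\varepsilon_i>0$.
A vertex \emph{passes} $\pi$ if it has a neighbor in every $A_i$.
The passing vertices are regarded as the current neighbors of $u$.
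The number $\varepsilon_i$ is an allowance for the fraction of the background that passes the $i$th clause.
Let $a_i(v)=1$ if $v$ has a neighbor in $A_i$, and $a_i(v)=0$ otherwise.
We define
\[
 \delta=\prod_i\varepsilon_i,\qquad h(v)=\prod_i\Bigl(1+\frac{a_i(v)}{\varepsilon_i}\Bigr).
\]
The weight $h$ also records the vertices that pass only some of the clauses.
We need this because a cluster vertex may pass some clauses through $B$ and the others through $H$.

The polishing starts from the rule $\pi_0$ with the single clause $(\{u\},\lambda^4q)$.
The procedure Extract is given in the next section, and does not change the rule.

\begin{tabbing}
{\bf Algorithm} Sample ($\pi$:rule)\\
1. $A:=$ the vertices of $\Draw(\lambda^{-9})$ that pass $\pi$; \ $\varepsilon:=\Delta\delta(\pi)/\lambda^5$\\
2. {\bf if} $|A|>n\delta(\pi)/\lambda^9$ {\bf then} abandon the seed, {\bf else return} $(A,\varepsilon)$
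\end{tabbing}

\begin{tabbing}
{\bf Algorithm} Polish ($u$:seed)\\
1. \= $\pi:=\pi_0$\\
2. \> {\bf repeat} $\lceil\ell\rceil$ times\\
3. \> \ \ \ Extract$(u,\pi)$\\
4. \> \ \ \ {\bf if} $\Delta\delta(\pi)\le\lambda^4$ {\bf then} \ \ (\emph{growth})\\
5. \> \ \ \ \ \ \ $\pi:=$ the rule whose only clause is Sample$(\pi)$\\
6. \> \ \ \ {\bf else} \ \ (\emph{thinning})\\
7. \> \ \ \ \ \ \ $T:=\Draw(\lambda^{-4})$; \ $(A,\varepsilon):=$ Sample$(\pi_0)$\\
8. \> \ \ \ \ \ \ delete from $A$ every $w$ with $\sum_{v\in N(w)\cap T}h(v)>\tau$, where $\tau=16\Delta/\lambda^2$\\
9. \> \ \ \ \ \ \ append the clause $(A,\varepsilon)$ to $\pi$
\end{tabbing}

Every rule has $k\le2\ell$ clauses, and every clause satisfies
\begin{equation}\label{size}
 |A|\le\varepsilon/(\lambda^4q).
\end{equation}
The values of $\delta$ depend only on $n$ and $\Delta$, and hence so does the sequence of operations.

For the analysis we suppose that $u\in C$.
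A vertex is \emph{clean} if it is in $C$ and has an $H$-neighbor in every $A_i$.
A vertex of $U\cap C$ is clean with probability
\[
 \theta=\prod_i\theta_i,\qquad\mbox{where}\quad\theta_i=1-(1-p)^{|A_i\cap C|}.
\]
For $v\in U$, let $b_i(v)$ and $\bar h(v)$ be the values that $a_i(v)$ and $h(v)$ take if $v\notin C$.
They are determined by the history.
The \emph{excess} of the rule is $X=\sum_{v\in U}(\bar h(v)-1)$.
We call a rule \emph{sound} if
\begin{itemize}
\item[(S1)] $\varepsilon_i\le1/\lambda$ and $\theta_i\ge\lambda\varepsilon_i$ for every $i$,
\item[(S2)] $X\le kn/\lambda$, and
\item[(S3)] $n\delta\ge\max\{1,\lambda s\theta\}$.
\end{itemize}
A sound rule stays sound when more layers are drawn, since $X$ can only decrease.
We call a rule \emph{selective} if
\[
 sp\theta\ge\lambda\max\{\lambda^4,\Delta\delta\}.
\]
Intuitively, a typical cluster vertex then has many passing neighbors, and almost all of them are in $C$.
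Our progress toward a selective rule is measured by
\[
 \Phi(\pi)=\theta/\delta^{\sigma}.
\]
The rule $\pi_0$ has $\theta=p$, $\delta=\lambda^4q$ and $X\le n/\lambda^4$.
By (\ref{cond}) it is sound, and it satisfies $\Delta\delta\le\lambda^4$ and $\Phi(\pi_0)\ge\lambda^{10}$.

\begin{property}\label{basic}
Let $\pi$ be sound and $T=\Draw(\rho)$. Given the history before $T$, the following hold.
\begin{itemize}
\item[(a)] The expected number of passing vertices in $T\setminus C$ is at most $\rho\delta X$.
\item[(b)] Each $v\in U$ is a clean vertex of $T$ independently, with probability at most $\rho s\theta/n$. The expected number of such vertices is at least $0.8\rho s\theta$.
\item[(c)] The expected number of passing vertices in $T\cap C$ that are not clean is at most $\rho s\theta X/n$.
\item[(d)] $\Ex\sum_{v\in T\setminus C}h(v)\le2\rho n$ and $\Ex\sum_{v\in T\cap C}h(v)\le4\rho s\theta/\delta$.
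\end{itemize}
\end{property}

\proof
A vertex $v\notin C$ passes only if all $b_i(v)$ are $1$, and then $\bar h(v)-1\ge1/\delta$.
This gives (a), and (b) follows from the definitions.

Given $v\in C$, the variables $a_i(v)$ are independent and $\Ex a_i(v)\le\theta_i+b_i(v)$.
By (S1), $v$ passes with probability at most $\prod_i(\theta_i+b_i(v))\le\theta\bar h(v)$.
Subtracting the probability $\theta$ of being clean gives (c).
In the same way,
\[
 \Ex[h(v)\mid v\in C]\le\bar h(v)\prod_i\Bigl(1+\frac{\theta_i}{\varepsilon_i}\Bigr)
 \le\bar h(v)\,\frac{\theta}{\delta}\Bigl(1+\frac1\lambda\Bigr)^k\le\frac{2\theta}{\delta}\,\bar h(v).
\]
Since $\sum_{v\in U}\bar h(v)\le n+X\le2n$, we obtain (d).
\qed

The next theorem is the heart of the argument.

\begin{theorem}\label{step}
Suppose that the current rule $\pi$ is sound, that $\Phi(\pi)\ge\lambda^{10}$, and that neither $\pi$ nor $\pi_0$ is selective.
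Then with conditional probability $1-O(\ell/\lambda)$ the seed is not abandoned, the next rule is sound, and $\Phi$ is at least doubled.
\end{theorem}

\proof
Let $\pi'$ be the rule given to Sample, that is, $\pi$ in growth and $\pi_0$ in thinning.
We mark its parameters by primes.
In both cases $\pi'$ is sound, $\Phi'\ge\lambda^{10}$ and $\Delta\delta'\le\lambda^4$.
As $\pi'$ is not selective, $sp\theta'<\lambda^5$.
By Property~\ref{basic}, the sampled set satisfies
\begin{equation}\label{exp}
 \Ex|A\setminus C|\le\delta'X'/\lambda^9,\qquad\Ex|A\cap C|\le2s\theta'/\lambda^9.
\end{equation}
By (S2) and (S3), the sum is $O(\ell/\lambda)\cdot n\delta'/\lambda^9$.
Thus the seed is abandoned with probability $O(\ell/\lambda)$.

\smallskip\noindent
\emph{The new clause contains many cluster vertices.}
Put $m=s\theta'/(4\lambda^9)$.
Since $s\theta'=\Phi'\cdot(n\delta')^\sigma\ge\lambda^{10}$, we have $m\ge\lambda/4$.
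We claim that $|A\cap C|\ge m$ holds for the new clause with probability $1-O(1/\lambda)$.
In growth this follows from Property~\ref{basic}(b) and the Chernoff inequality.

In thinning we have $\Delta\delta>\lambda^4$, so that $\pi$ not being selective means
\begin{equation}\label{nonsel}
 sp\theta<\lambda\Delta\delta.
\end{equation}
Let $Z=\sum_{v\in T}h(v)$ and $Z_C=\sum_{v\in T\cap C}h(v)$.
Property~\ref{basic}(d), (S3) and (\ref{nonsel}) give $\Ex Z\le3n/\lambda^4$ and $p\,\Ex Z_C\le4\Delta/\lambda^3$.
Hence, with probability at least $1-2/\lambda$,
\[
 Z\le3n/\lambda^3\qquad\mbox{and}\qquad pZ_C\le\tau/4.
\]
Fix such a history, including $T$.
The sum tested in line 8 is at most its part over the $B$-neighbors of $w$ plus its part over the $H$-neighbors of $w$.
The $B$-parts of all vertices add up to at most $\Delta Z$.
So at most $2\Delta Z/\tau<n/\lambda$ vertices have a $B$-part larger than $\tau/2$, and at least $0.9n$ vertices $w\in U$ do not.
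If such a $w$ is in $C$, its $H$-part has mean $pZ_C$, and so is at most $\tau/2$ with probability at least $1/2$.
This is independent of whether $w$ is drawn and whether $uw\in H$.
Therefore $|A\cap C|$ after line 8 is at least a sum of independent indicators with mean at least $0.4sp/\lambda^9=1.6m$.
The claim follows.

\smallskip\noindent
\emph{The potential doubles.}
Let $\theta_A=1-(1-p)^{|A\cap C|}$.
Since $pm<1$, we have $\theta_A\ge pm/2$.
Since $\varepsilon\le\Delta\delta'$, condition (\ref{cond}) gives
\[
 \frac{\theta_A}{\varepsilon^\sigma}\ \ge\ \frac{sp}{8\lambda^9\Delta^\sigma}\,\Phi'\ \ge\ 2\Phi'.
\]
In growth the left side is the new value of $\Phi$.
In thinning it is the factor by which $\Phi$ is multiplied.
In both cases $\Phi$ is at least doubled.
Moreover $\varepsilon=\Delta\delta'/\lambda^5\le1/\lambda$ and $\theta_A\ge\lambda\varepsilon^\sigma\ge\lambda\varepsilon$, so (S1) holds.

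\smallskip\noindent
\emph{Soundness after growth.}
By (\ref{size}), the new excess is at most $|A|\Delta/\varepsilon\le n/\lambda^4$.
We also have $n\varepsilon=n\delta\Delta/\lambda^5\ge1$ and $s\theta_A\le sp|A|\le\Delta|A|\le n\varepsilon/\lambda^4$.
Thus (S2) and (S3) hold.

\smallskip\noindent
\emph{Soundness after thinning.}
For a vertex $w$, let $N^0(w)$ be the set of vertices $v$ that are adjacent to $w$ in $G$ if $v\notin C$.
It is one of two fixed sets, according to whether $w\in C$.
For each of these sets put $y(w)=\sum_{v\in N^0(w)\cap U}\bar h(v)$, with $U$ taken just before $T$ is drawn.

Each $v\in N^0(w)\cap U$ falls in $T\setminus C$ independently with probability at least $\lambda^{-4}/2$.
It then contributes $\bar h(v)$ to the sum in line 8, and $\bar h(v)\le2/\delta<2\Delta/\lambda^4$ by (S1).
If $y(w)>64\lambda^2\Delta$, these contributions have mean more than $2\tau$.
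Their total is then at most $\tau$ with probability at most $e^{-2\lambda^2}$.
By a union bound over the $2n$ sets, whp every $w$ kept in $A$ has $y(w)\le64\lambda^2\Delta$.
By (\ref{size}), the excess increases by at most
\[
 \frac1\varepsilon\sum_{w\in A}y(w)\le\frac{64n}{\lambda^2}\le\frac n\lambda,
\]
which proves (S2).

Finally, $\varepsilon=\Delta q/\lambda$, and so $n\delta\varepsilon=\Delta^2\delta/\lambda\ge1$.
By (\ref{exp}), we have $|A\cap C|\le sp/\lambda^8\le\Delta/\lambda^8$ with probability at least $1-2/\lambda$.
Then (\ref{nonsel}) gives
\[
 s\theta\theta_A\le sp\theta\,|A\cap C|\le\Delta^2\delta/\lambda^7=n\delta\varepsilon/\lambda^6,
\]
which proves (S3).
\qed

\begin{corollary}\label{reach}
If $u\in C$, then with conditional probability $1-o(1)$, Polish$(u)$ calls Extract with a sound and selective rule.
\end{corollary}

\proof
By (S3), a sound rule has $\Phi\le\delta^{-\sigma}\le\sqrt n$.
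Hence Theorem~\ref{step} can be applied successfully at most $\log_2\sqrt n<\ell-1$ times before a selective rule appears.
The failure probabilities add up to $O(\ell^2/\lambda)$.
\qed

\section{Algorithm for Fast Cluster Extraction}

Most vertices passing a selective rule may still be outside $C$.
However, the clean ones form an expander that is almost disconnected from the others.
We find it approximately by random walks, and remove every remaining outsider by one round of intersection polishing.

Put
\[
 M=\lceil\lambda/\tilde p\rceil,\qquad d=\lceil7\lambda\rceil,\qquad t=\lceil60\ell\rceil,\qquad\nu=\lambda/(\tilde s\tilde p).
\]
Note that $\lambda\le pM\le3\lambda$.
A \emph{walk} in a vertex set $R$ consists of $t$ steps.
In each step it picks $i\in\{1,\ldots,d\}$ uniformly, and moves to the $i$th neighbor in $R$ of the current vertex.
It stays put if there is no such neighbor.
For $z\in R$, let $S_z$ be the set of end vertices of $\lceil10\ell M\rceil$ independent walks from $z$.
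The algorithm generates $S_z$ when it is first needed.
In the analysis we regard all $S_z$ as generated together with $R$.

\begin{tabbing}
{\bf Algorithm} Extract ($u$:seed, $\pi$:rule)\\
1. \= {\bf for each} $\rho=4\lambda^{-4}2^{-i}$ with $0\le i\le\log_2n$ {\bf do}\\
2. \> \ \ \ $R:=$ the vertices of $\Draw(\rho)$ that pass $\pi$\\
3. \> \ \ \ $W:=N(u)\cap\Draw(\nu)$; \ $F:=\Draw(\nu)$\\
4. \> \ \ \ {\bf if} $|R|>\lambda/q$ {\bf then} go to the next $\rho$\\
5. \> \ \ \ {\bf for each} $u'\in W$ with $|N(u')\cap R|\le\lambda^2$ and each $w\in N(u')\cap R$ {\bf do}\\
6. \> \ \ \ \ \ \ $P:=\{z\in S_w : |S_z\cap S_w|\ge M/4\}$\\
7. \> \ \ \ \ \ \ $Q:=\{v\in F : |N(v)\cap P|\ge\lambda/10\}$\\
8. \> \ \ \ \ \ \ {\bf if} $|Q|\le4M$ {\bf then output} $\{v\in V : |N(v)\cap Q|\ge\lambda/10\}$
\end{tabbing}

\begin{tabbing}
{\bf Algorithm} ListClusters ($G,\Delta,\tilde s,\tilde p$)\\
1. {\bf repeat} $\lceil\ell^2\rceil$ times\\
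2. \ \ \ {\bf for each} $u\in\Draw(1/\tilde s)$ {\bf do} Polish$(u)$
\end{tabbing}

We call one repetition of ListClusters a \emph{trial}.
The seeds of a trial share their layers.
That is, each Draw in the fixed sequence of instructions is executed once, whether or not some seeds have been abandoned.
In particular, the layers are independent of $C$ and $H$.

\begin{property}\label{regular}
Whp the following hold throughout the execution.
\begin{itemize}
\item[(a)] $G$ has maximum degree at most $3\Delta$, every trial has $O(n/s)$ seeds, and every $W$ has $O(\nu\Delta)$ vertices.
\item[(b)] Every $v\notin C$ has at most $\ell$ neighbors in $C$.
\item[(c)] Every $S_z$ with $z\notin C$ satisfies $|S_z\cap C|\le M/100$.
\item[(d)] For every layer $F$, we have $|C\cap F|\le4M$, and every vertex of $C$ has at least $\lambda/10$ neighbors in $C\cap F$.
\end{itemize}
\end{property}

\proof
Statement (a) follows from the Chernoff inequality, since $sp\le\Delta$ and $\nu\Delta\ge\lambda$.
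The number of $B$-neighbors of $v$ in $C$ has mean at most $sq\le1$.
So it is at least $j$ with probability at most $1/j!$, which gives (b).

Given (b), a walk from $z\notin C$ enters $C$ with probability at most $t\ell/d$.
The expected number of walks from $z$ that do so is $O(M\ell^3/\lambda)=o(M)$.
Since $M\ge\lambda$, we obtain (c).

Finally, $\lambda/p\le\nu s\le2M$, and so $0.7\lambda/p\le|C\cap F|\le4M$ whp.
Given $C$ and the layers, the edges of $H$ are independent, and (d) follows.
\qed

\begin{theorem}\label{extract}
Suppose that Extract is called with $u\in C$ and a sound and selective rule.
There is an event of conditional probability $1-o(1)$, determined by the history at the end of the call, on which the call outputs $C$ unless a statement of Property~\ref{regular} fails.
\end{theorem}

\proof
As the rule is selective, $n^{-1/2}\le M/(s\theta)\le3\lambda^{-4}$.
Hence some $\rho$ in line 1 satisfies $M\le\gamma<2M$, where $\gamma=\rho s\theta$.
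We follow this iteration.
We have $p\gamma\le6\lambda$, and $\rho\Delta\delta\le p\gamma/\lambda\le6$ by selectivity.

\smallskip\noindent
\emph{The structure of $R$.}
Let $K$ be the set of clean vertices of $R$.
By Property~\ref{basic} and (S2), we have $0.7M\le|K|\le2.1M$ whp, and
\[
 \Ex|(R\cap C)\setminus K|\le\frac{k\gamma}{\lambda},\qquad
 \Ex|R|\le\frac{6k}{\lambda q}+2\gamma\le\frac1q .
\]
The last inequality uses $p\ge\lambda^{12}q$.
So $|R\cap C|\le4M$ and $|R|\le\lambda/q$ with probability $1-o(1)$.

Call an edge of $G[R]$ \emph{bad} if it meets $K$ and is not an edge of $H[K]$.
Distinct vertices enter $K$ and $R$ independently.
Thus the expected number of bad edges from $B$ is at most $\Ex|R|\cdot\Delta\gamma/n\le\gamma$.
The expected number from $H$ is at most $p\gamma\cdot k\gamma/\lambda\le6k\gamma$.
Hence there are at most $\ell^2M$ bad edges with probability $1-o(1)$.

Membership in $K$ does not depend on the edges inside the layer.
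So, given $K$, the graph $H[K]$ is a random graph of edge probability $p$, and $0.7\lambda\le p|K|\le6.3\lambda$.
We apply the matrix Chernoff inequality to its Laplacian $\mathcal L$ on the vectors of sum zero.
Whp all these eigenvalues lie in $[\lambda/2,7\lambda]$.
In particular, $H[K]$ has maximum degree at most $d$.
We fix an outcome with all the above properties.

\smallskip\noindent
\emph{The walks.}
The \emph{ideal walk} on $K$ has transition matrix $I-\mathcal L/d$.
Its stationary distribution is uniform, and its other eigenvalues lie in $[0,14/15]$.
After $t$ steps it is therefore at any given vertex with probability at least $1/|K|-n^{-4}\ge1/(2.2M)$.
Consequently, with probability $1-o(1)$, for every $z\in K$ the ends of $\lceil10\ell M\rceil$ ideal walks from $z$ cover $K$.

If a vertex of $K$ meets $\beta$ bad edges, at most $\beta$ of its neighbors in $R$ lie beyond position $d$.
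So a real step and an ideal step from it can be coupled to differ with probability at most $2\beta/d$.
From a uniform start in $K$, the ideal walk is uniform at every step.
The two walks then separate with probability $O(t\ell^2/d)=O(\ell^3/\lambda)$.
Hence, on average over $z\in K$, the expected number of walks from $z$ that separate is $O(M/\ell^2)$.

Call $z\in K$ \emph{good} if the symmetric difference of $S_z$ and $K$ has size at most $M/100$.
This holds when the ideal walks cover $K$ and at most $M/200$ walks separate.
By the Markov inequality, with probability $1-o(1)$ all but $M/100$ vertices of $K$ are good.

\smallskip\noindent
\emph{A good vertex is tried.}
At most $2|R|\Delta/\lambda^2\le2n/\lambda$ vertices have more than $\lambda^2/2$ $B$-neighbors in $R$.
Let $u'$ be any other vertex of $U$, and suppose that $u'\in C$.
Its expected number of $H$-neighbors is at most $12\lambda$ in $R$, and at least $0.6\lambda$ among the good vertices.
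So with probability at least $1/2$ it has at most $\lambda^2$ neighbors in $R$, one of which is good.
Independently, it is drawn in line 3 and joined to $u$ in $H$ with probability $\nu p$.
The expected number of vertices $u'$ with all these properties is at least $0.4\nu sp\ge0.4\lambda$.
By independence one exists whp, and then line 5 tries a good $w$.
We fix such a $w$ before $F$ is drawn.

\smallskip\noindent
\emph{The output.}
Let $P_0$ be the set of good vertices in $S_w$.
Then $|P_0|\ge|K|-M/50\ge0.6M$.
Each $z\in P_0$ has $|S_z\cap S_w|\ge|K|-M/50$, so $P_0\subseteq P$.
Since $p|P_0|\ge0.6\lambda$, whp every vertex of $C\cap F$ has at least $\lambda/10$ neighbors in $P_0$.
The required event is the intersection of the events listed so far.

Now assume Property~\ref{regular}.
For $z\in R\setminus C$, statement (c) gives
\[
 |S_z\cap S_w|\le|S_z\cap C|+|S_w\setminus K|\le M/50 .
\]
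Thus $P\subseteq C$.
By (b), no vertex outside $C$ has $\lambda/10$ neighbors in a subset of $C$.
Therefore $Q=C\cap F$, and by (d) the set output in line 8 is $C$.
\qed

\medskip\noindent
\emph{Proof of Theorem~\ref{main}.}
Given the earlier trials, a trial has a seed in $C$ with probability at least $1-e^{-0.8}>0.55$.
We apply Corollary~\ref{reach} and Theorem~\ref{extract} to the first such seed.
With conditional probability at least $1/2$, the event of Theorem~\ref{extract} occurs in the trial.
Hence it occurs in some trial whp, and by Property~\ref{regular} the list contains $C$ whp.

For the cost we use Property~\ref{regular}(a).
By (\ref{size}), scanning the neighbors of a clause takes $O(n)$ time.
So evaluating a rule and performing a growth or a thinning take $\tO(n)$ time.
Building $G[R]$ takes $O(\Delta\lambda/q)=\tO(n)$ time.
For each seed, line 5 of Extract tries $\tO(\Delta/(sp))$ pairs in total.
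Each pair yields at most one output, and takes $\tO(M^2+M\Delta)$ time.
As $M=\tO(1/p)$, the time per seed is
\[
 \tO\Bigl(n+\frac{\Delta}{sp^3}+\frac{\Delta^2}{sp^2}\Bigr).
\]
The second term is at most $n$, because $sp\ge1$ and $p^2\ge q^{2\sigma}\ge q$.
The third is at most $n$, because $nq^2\le1$ gives $sp^2\ge(nq^2)^\sigma\ge nq^2$.
There are $\tO(n/s)$ seeds, and both bounds of the theorem follow.
\qed

\section{Enumeration of Many Clusters}

Since the background is arbitrary, the other clusters can be counted as a part of it.
This handles overlaps and unequal sizes at once.

\begin{corollary}\label{many}
Plant at most $n^2$ independent clusters, with unknown parameters $(s_i,p_i)$, in any graph.
Suppose that the resulting graph has maximum degree at most a given $\Delta$ with probability $1-o(1)$.
In $\tO(n^2)$ time we can compute a list that, with probability $1-o(1)$, contains every cluster whose parameters satisfy (\ref{cond}).
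\end{corollary}

\proof
Run ListClusters for all $O(\ell^2)$ pairs of powers of two $\tilde s\in[1,n]$ and $\tilde p\in[1/n,1]$, and stop each run at the time bound of Theorem~\ref{main}.
For cluster $i$, the original graph together with the other clusters is a subgraph of $G$ that is independent of cluster $i$.
Apply Theorem~\ref{main} whenever this subgraph has maximum degree at most $\Delta$, and take a union bound over $i$.
\qed

The same observation shows that the list cannot be much shorter.

\begin{property}
Assume (\ref{cond}) and $\Delta\ge\ell^2sp$.
An algorithm that lists $C$ with probability at least $1/2$ for every background has an expected list length of $\Omega(n\Delta/(s^2p))$ for some background.
\end{property}

\proof
Plant $r=\lfloor n\Delta/(4s^2p)\rfloor$ independent clusters in the empty graph.
Whp they are distinct, each vertex is in at most $\Delta/(2sp)$ of them, and each has maximum degree at most $2sp$.
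So for each cluster the others form an admissible background whp.
Hence the expected number of clusters listed is at least $(1/2-o(1))r$.
\qed

Hubs are a known obstacle to intersection polishing~\cite{uno}.
For our method the average degree is what matters.

\begin{corollary}\label{hubs}
Let a cluster with known parameters $(s,p)$ be planted in any graph $B$ of average degree at most $\Delta_0$, where $\Delta_0\ge sp$.
Suppose that (\ref{cond}) holds with $\Delta=4000\Delta_0$.
In $\tO(n^2/(sp))$ time we can compute a list that whp contains a set $\hat C\supseteq C$ such that every vertex of $\hat C\setminus C$ has degree at least $np/10$ in $B$.
\end{corollary}

\proof
Call a vertex \emph{low} if its degree in $B$ is at most $1000\Delta_0$.
At least $0.999n$ vertices are low.
Let $T_0$ contain each vertex independently with probability $1/1000$.
Let $V'$ consist of the vertices outside $T_0$ having at most $2\Delta_0$ neighbors in $T_0$.
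Whp $|T_0|\le n/500$, every low vertex outside $T_0$ is in $V'$, and no vertex of $B$-degree more than $\Delta$ is in $V'$.

Condition on $T_0$, $C\cap T_0$ and $V'$.
The vertices of $V'$ are still in $C$ independently, and the edges of $H$ inside $V'$ are unexposed.
Being in $C$ only makes it harder to be in $V'$, so each conditional probability is at most $s/n$.
Whp $|C\cap T_0|\le s/100$ and every low vertex has at most $1.5\Delta_0$ $B$-neighbors in $T_0$.
In that case the conditional probability is at least $0.999s/n$ for every low vertex of $V'$.

Thus keeping only the edges inside $V'$ gives a planted instance with the first relaxation, and Theorem~\ref{main} lists $C\cap V'$.
Replace each listed set $S$ with $|S|\le2s$ by $\{v:|N(v)\cap S|\ge sp/2\}$.
This takes $O(s\Delta)$ time per set.
Whp every vertex of $C$ has at least $sp/2$ $H$-neighbors that are low and outside $T_0$.
Whp no vertex of $B$-degree less than $np/10$ has $sp/2$ $B$-neighbors in $C$.
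So the set obtained from $C\cap V'$ is as claimed.
\qed

When the background is random, the true clusters can be picked out of the list.
Consider the stochastic block model in which every vertex chooses one of $n/s$ groups uniformly.
Every pair is joined by a noise edge with probability $q_0$, and every pair in a group is also joined with probability $p$, all independently.

\begin{corollary}\label{sbm}
If the parameters are known and (\ref{cond}) holds with $\Delta=2(nq_0+sp)$, then whp the partition is recovered exactly in $\tO(n^2/(sp))$ time.
\end{corollary}

\proof
Fix a group $C$.
Give every vertex an independent second choice among the other groups, which becomes its group if it is not in $C$.
Let $B$ consist of the noise edges, and of fragile edges that join vertices of equal second choice with probability $p$.
Then $B$ is independent of $C$ and has maximum degree at most $\Delta$ whp.
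By Theorem~\ref{main} and a union bound, all groups are listed whp.

Accept a nonempty listed set $S$ if $|S|\le1.1s$ and $G[S]$ has minimum degree at least $0.9sp$.
This takes $O(s\Delta)$ time per set, and whp all groups are accepted.
For a set $Y$, let $g(Y)$ be the size of its largest intersection with a group.
If $|Y|\le1.1s$, then $q_0|Y|\le1$, so the average degree of $G[Y]$ exceeds $p\,g(Y)+0.01sp$ with probability $e^{-\Omega(sp|Y|)}$.
By a union bound, whp this happens for no such $Y$.

Hence an accepted $S$ has at least $0.89s$ vertices in one group, and its remaining part $Y$ has at most $0.21s$ vertices.
By Property~\ref{regular}(b), each vertex of $Y$ has at least $0.9sp-\ell$ neighbors in $Y$.
This forces $Y=\emptyset$.
So the group of each vertex is the largest accepted set containing it.
\qed

\section{Discussion}

In the block model, the last inequality of (\ref{cond}) reads $p\ge\lambda^{12}(2q_0+2sp/n)^{\sigma}$.
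Up to a polylogarithmic factor, this is the threshold of~\cite{cmsw}, below which low-degree polynomials fail~\cite{cgv1}.
The block model is one of our backgrounds, so a polynomial improvement of this inequality would contradict the low-degree prediction.
This is evidence of optimality and not a hardness proof.
Corollary~\ref{sbm} also removes the distinction between rational and irrational exponents in~\cite{cgv1,cgv2} for degrees up to $\sqrt n$, although with a larger logarithmic factor.

The result is asymptotic.
We have not optimized the factor $\lambda^{12}=(\ln n)^{72}$, and we report no experiments.
Our polishing is a randomized and weighted variant of that in~\cite{uno}, and we make no claim about the original iteration.

The proof needs the cluster to be random and to be placed independently of the background.
Independence is the reason that line 8 of Polish spares the cluster.
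The bound $\Delta\le\sqrt n$ allows a single seed to suffice, and together with $s\le\sqrt n$ it gives Property~\ref{regular}(b).
Denser backgrounds are not covered.

\section{Conclusion}

We proved that small random clusters can be listed exactly in any sparse background, down to the log-density threshold and in subquadratic time.
The list has essentially optimal length, and the clusters may overlap and differ in size.
The main tool was a polishing step that doubles the potential $\theta/\delta^\sigma$ whatever the background is.
Natural next problems are backgrounds of degree more than $\sqrt n$, and clusters whose inner edges are also chosen by an adversary.

\end{document}
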